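\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}

\numberwithin{equation}{section}

\title[Schr\"odinger bridge over averaged systems: a short proof]
{Schr\"odinger Bridge over Averaged Systems:\\ A Short Proof of the Control Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adu and Chen expressed the least-energy control that steers the average of an ensemble of linear stochastic systems between two densities as a posterior mean of pinned controls. We give a short proof of this formula, assuming that the averaged Gramians are invertible, that Schr\"odinger potentials are given, and that some control of finite energy meets the constraint. A forecast of the final average removes the memory from the problem. One supermartingale and the inequality $\log r\le r-1$ then bound the cost and identify the minimizer. No regularity or moment condition is added, and we also obtain existence and uniqueness of the optimal control as a feedforward input. The original statements need two corrections. Each factor in the formula must be evaluated at the noise that reproduces the optimal trajectory in its own system; with a single Brownian motion throughout, the formula is false. Also, the pinned control has infinite expected energy, so its optimality is proved in a penalized sense.
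\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Schr\"odinger~\cite{Sch} asked for the most likely evolution of a cloud of independent particles whose distributions $\mu_0$ and $\mu_f$ are observed at times $0$ and $t_f$. Let $\rho_0,\rho_f$ be the two densities on $\R^d$, and let $q(x,y)$ be the transition density of a particle over $[0,t_f]$. The answer is built from Borel functions $\phi_0,\phi_f:\R^d\to[0,\infty)$ that satisfy, almost everywhere, the Schr\"odinger system
\begin{equation}\label{eq:system}
\rho_0(x)=\phi_0(x)\int_{\R^d}q(x,y)\phi_f(y)\,dy,\qquad
\rho_f(y)=\phi_f(y)\int_{\R^d}q(x,y)\phi_0(x)\,dx .
\end{equation}
See~\cite{Jam} for its solvability when $q$ is continuous and positive, and~\cite{Leo} for a survey. For a diffusion, Schr\"odinger's question amounts to steering $\mu_0$ to $\mu_f$ with least energy~\cite{Fol,DP,CGP}.

Adu and Chen~\cite{AC} posed the steering problem for the average of an ensemble:
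\begin{equation}\label{eq:cost}
\textbf{Problem 1:}\qquad \min_u\ J(u):=\E\int_0^{t_f}\frac12\|u(t)\|^2dt,
\end{equation}
subject to
\begin{equation}\label{eq:ensemble}
\begin{aligned}
&dX(t,\theta)=\big(A(\theta)X(t,\theta)+B(\theta)u(t)\big)dt+\sqrt\epsilon\,B(\theta)\,dW(t),\\
&X(0,\theta)=x_0\sim\mu_0,\qquad x(t_f)\sim\mu_f,\qquad\text{where } x(t):=\int_0^1X(t,\theta)\,d\theta .
\end{aligned}
\end{equation}
Here $\epsilon>0$, and $A:[0,1]\to\R^{d\times d}$ and $B:[0,1]\to\R^{d\times m}$ are bounded and measurable. The process $W$ is a Brownian motion for a filtration $(\F_t)$ satisfying the usual conditions, and $x_0$ is $\F_0$-measurable. A control is \emph{admissible} if it does not depend on $\theta$, is progressively measurable, and has $J(u)<\infty$. It is \emph{feasible} if also $x(t_f)\sim\mu_f$. Controls that agree $dt\otimes d\Prob$-almost everywhere are identified.

Put
\[
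M=\int_0^1e^{A(\theta)t_f}d\theta,\qquad
\Phi(t)=\int_0^1e^{A(\theta)(t_f-t)}B(\theta)\,d\theta,\qquad
G_t=\int_t^{t_f}\Phi(\tau)\Phi(\tau)^\T d\tau .
\]
The last two are written $\Phi(t_f,t)$ and $G_{t_f,t}$ in~\cite{AC}. As there, we assume throughout that $G_t$ is invertible for $0\le t<t_f$. Let $g_t$ be the density of $\mathcal N(0,\epsilon G_t)$. For the passive system, that is, for $u=0$, the end-state density is $q(x,y)=g_0(y-Mx)$. Given a solution of~\eqref{eq:system} for this $q$, define
\begin{equation}\label{eq:hp}
h(t,z)=\int_{\R^d}g_t(y-z)\phi_f(y)\,dy,\qquad
p(y|t,z)=\frac{g_t(y-z)\phi_f(y)}{h(t,z)} .
\end{equation}
The main theorem of~\cite{AC}, its Theorem~4.1, says that the optimal control is the integral over $y$ of the \emph{pinned control}
\begin{equation}\label{eq:pinned}
\bar u(t|x_0,y;w)=\Phi(t)^\T\Big(G_0^{-1}(y-Mx_0)-\sqrt\epsilon\int_0^tG_\tau^{-1}\Phi(\tau)\,dw(\tau)\Big)
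\end{equation}
against the \emph{posterior density}
\begin{equation}\label{eq:posterior}
p^*(y|x_0,t;w)=p\Big(y\,\Big|\,t,\ Mx_0+\sqrt\epsilon\int_0^t\Phi(\tau)\,dw(\tau)\Big).
\end{equation}

We display the noise path $w$ because the statement depends on it. In~\cite{AC} one letter $W$ denotes the noise of the optimal system, of the pinned system, and of the passive system. If these are taken to be the same process, the formula is false (Example~\ref{ex:counter}). What the three systems must share is the \emph{trajectory}. This is how~\cite{AC} reads~\eqref{eq:pinned} and~\eqref{eq:posterior} when comparing them with the Markov case, and it is the statement that we prove in Theorem~\ref{thm:main}.

The argument in~\cite{AC} obtains~\eqref{eq:pinned}, announced in~\cite{AC23}, from a time discretization, Lagrange multipliers for block matrices, and a double limit. It then disintegrates the optimal path law and differentiates its marginal densities. That step treats the controlled averages as Gaussian with the passive covariance, which fails in general, as one sees at $t=t_f$. The sequel~\cite{AC25} quotes the pinned result, and we know of no other proof of the general one.

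Our proof starts from the observation that \emph{Problem~1 sees the average only at time $t_f$}. We may therefore replace $x(t)$, which has memory, by a forecast $z(t)$ of $x(t_f)$, which has none. Every feasible control then gives a supermartingale $N$ with $N(0)=1$, and an optimal control must have $N\equiv1$. The $dW$ term of this identity is the formula. There is no discretization, disintegration of path laws, or partial differential equation. The proof does not use the optimality of the pinned control or of the static Schr\"odinger coupling.

The ingredients have precedents. The forecast is the predicted miss of guidance theory~\cite{HBB} and, for $u=0$, the prediction martingale of a Volterra process~\cite{Jos,VZ}. It was recently used to reverse and condition Volterra diffusion models~\cite{ZKDON}. Formula~\eqref{eq:pinned} belongs to the theory of generalized Gaussian bridges~\cite{SY}, and its penalization to that of linear bridges~\cite{CG}. Posterior means of bridge drifts appear in~\cite{Bau}. The closest argument is Lehec's treatment~\cite{Leh} of F\"ollmer's drift~\cite{Fol} for Brownian motion. From these two works we take the stopping argument in Lemma~\ref{lem:super} and the construction in Step~3 of Section~\ref{sec:general}. Lehec works with entropy on path space and the Clark--Ocone formula, and obtains a control for a prescribed noise when the target has a regular relative density bounded away from zero. The supermartingale replaces those two tools. To dispense with regularity we use a truncation from transport duality~\cite{BS} and a uniqueness estimate modelled on the solution of the innovations problem in~\cite{AM}.

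Section~\ref{sec:markov} introduces the forecast and the supermartingale. Section~\ref{sec:dirac} treats Dirac marginals; only Lemma~\ref{lem:feed} from it is needed later. Section~\ref{sec:general} proves the main theorem. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\section{Reduction to a Single Markov Process}\label{sec:markov}

For an admissible control $u$, let
\begin{equation}\label{eq:V}
V(t)=W(t)+\frac1{\sqrt\epsilon}\int_0^tu(\tau)\,d\tau .
\end{equation}
Then $dX=AX\,dt+\sqrt\epsilon B\,dV$, so $V$ is the noise under which the passive system follows the controlled trajectory. Define the \emph{forecast}
\[
z(t)=\int_0^1e^{A(\theta)(t_f-t)}X(t,\theta)\,d\theta .
\]
It is the final average that would result if control and noise both stopped at time $t$. Variation of constants gives
\begin{equation}\label{eq:z}
dz=\Phi\,(u\,dt+\sqrt\epsilon\,dW)=\sqrt\epsilon\,\Phi\,dV,\qquad z(0)=Mx_0,\qquad z(t_f)=x(t_f).
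\end{equation}
Integrals of deterministic $C^1$ functions against continuous paths are defined by parts. Thus the ordinary Fubini theorem suffices for~\eqref{eq:z}, and~\eqref{eq:pinned}--\eqref{eq:posterior} make sense for every continuous path $w$.

For a Borel function $\psi:\R^d\to[0,\infty)$, put $h_\psi(t,z)=\int g_t(y-z)\psi(y)\,dy$ for $t<t_f$, and $h_\psi(t_f,\cdot)=\psi$. In particular $h=h_{\phi_f}$. Let
\[
L(t)=\exp\Big(-\frac1{\sqrt\epsilon}\int_0^tu^\T dW-\frac1{2\epsilon}\int_0^t\|u\|^2d\tau\Big).
\]

\begin{lemma}\label{lem:super}
For every admissible $u$, every such $\psi$, and $0\le s\le t\le t_f$,
\[
\E\big[L(t)h_\psi(t,z(t))\,\big|\,\F_s\big]\le L(s)h_\psi(s,z(s)).
\]
\end{lemma}

\begin{proof}
Suppose first that $\int_0^{t_f}\|u\|^2dt$ is bounded. By the theorems of Novikov and Girsanov, $V$ is an $(\F_t)$-Brownian motion under $L(t_f)\,d\Prob$. Under this measure $z(t_f)-z(t)$ is independent of $\F_t$ and has law $\mathcal N(0,\epsilon G_t)$. Hence $L(t)h_\psi(t,z(t))=\E[L(t_f)\psi(z(t_f))|\F_t]$, and the claim holds with equality.

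In general, switch $u$ off when $\int_0^t\|u\|^2d\tau$ reaches $n$. On almost every sample path this changes neither $L$ nor $z$ once $n$ is large. Apply the conditional Fatou lemma.
\end{proof}

\begin{lemma}\label{lem:smooth}
On $(0,t_f)\times\R^d$ the function $h$ is positive and smooth, the density $p(\cdot|t,z)$ has all moments, and
\begin{equation}\label{eq:v}
v(t,z):=\epsilon\,\Phi(t)^\T\nabla\log h(t,z)=\int_{\R^d}\Phi(t)^\T G_t^{-1}(y-z)\,p(y|t,z)\,dy .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:system}, $\phi_f$ is not almost everywhere zero, so $h>0$. Also $h(0,z_*)<\infty$ for some $z_*$. Since $\Phi$ is analytic and $G_0$ is invertible, $\xi^\T\Phi$ cannot vanish on an interval unless $\xi=0$. Hence $G_0-G_t$, and with it $G_t^{-1}-G_0^{-1}$, is positive definite for $0<t<t_f$. It follows that $g_t(y-z)$ and its derivatives in $(t,z)$, multiplied by any polynomial in $y$, are $O(g_0(y-z_*))$, locally uniformly in $(t,z)$. So we may differentiate under the integral, and $\epsilon\nabla_zg_t(y-z)=G_t^{-1}(y-z)g_t(y-z)$.
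\end{proof}

\section{Bridge between Dirac Measures}\label{sec:dirac}

We first identify the integrand in~\eqref{eq:v} with the pinned control. For $\delta\ge0$, put $G^\delta_t=G_t+\delta I$ and
\[
k_\delta(t,z,y)=\Phi(t)^\T(G_t^\delta)^{-1}(y-z).
\]
Let $\bar u_\delta$ be~\eqref{eq:pinned} with $G^\delta$ in place of $G$, so that $\bar u_0=\bar u$.

\begin{lemma}\label{lem:feed}
Let $w$ be continuous and $c$ locally integrable on $[0,t_f)$, and let $dz=\Phi\,(c\,dt+\sqrt\epsilon\,dw)$ with $z(0)=Mx_0$. Then $c=\bar u_\delta(\cdot|x_0,y;w)$ if and only if $c=k_\delta(\cdot,z(\cdot),y)$.
\end{lemma}

\begin{proof}
Write $\bar u_\delta=\Phi^\T\lambda$, where $\lambda$ is the bracket in~\eqref{eq:pinned} formed with $G^\delta$. Let $e=G^\delta\lambda+z-y$. Since $\dot G^\delta=-\Phi\Phi^\T$, the $dw$ terms cancel, and
\[
e(0)=0,\qquad \dot e=\Phi\,(c-\bar u_\delta),\qquad \bar u_\delta-k_\delta=\Phi^\T(G^\delta)^{-1}e .
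\]
If $c$ equals either $\bar u_\delta$ or $k_\delta$, then $e$ solves a homogeneous linear equation. So $e=0$ and $\bar u_\delta=k_\delta$.
\end{proof}

The next theorem is the precise form of~\cite[Theorem~3.1]{AC}. Exact pinning costs infinite energy, so optimality needs an interpretation. Part~(i) is the one used in~\cite[Section~3.1]{AC}.

\begin{theorem}\label{thm:dirac}
Suppose $G_t$ is invertible for $0\le t<t_f$, and fix $x_0,x_f\in\R^d$.
\begin{enumerate}[(i)]
\item For $\delta>0$, the control $\bar u_\delta(\cdot|x_0,x_f;W)$ is the unique admissible minimizer of $J(u)+\frac1{2\delta}\E\|x(t_f)-x_f\|^2$. As $\delta\to0$ it converges to $\bar u(\cdot|x_0,x_f;W)$ in $L^2(\Prob)$, uniformly on compact subsets of $[0,t_f)$.
\item Almost surely, $\bar u(\cdot|x_0,x_f;W)$ is integrable on $[0,t_f]$ and yields $x(t_f)=x_f$. No admissible control yields $x(t_f)=x_f$ almost surely.
\end{enumerate}
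\end{theorem}

\begin{proof}
For $\delta>0$, It\^o's formula for $\frac12(x_f-z)^\T(G_t^\delta)^{-1}(x_f-z)$ along~\eqref{eq:z} gives
\begin{multline}\label{eq:square}
J(u)+\frac1{2\delta}\E\|x(t_f)-x_f\|^2
=\frac12\E\int_0^{t_f}\|u(t)-k_\delta(t,z(t),x_f)\|^2dt\\
+\frac12(x_f-Mx_0)^\T(G_0^\delta)^{-1}(x_f-Mx_0)+\frac\epsilon2\log\det(I+G_0/\delta).
\end{multline}
By Lemma~\ref{lem:feed}, the integral vanishes exactly for $u=\bar u_\delta$. The convergence follows from the It\^o isometry, since $(G^\delta)^{-1}\to G^{-1}$ uniformly on compact subsets of $[0,t_f)$. This proves~(i). The last term of~\eqref{eq:square} tends to infinity as $\delta\to0$, which proves the last claim of~(ii).

For $\delta=0$, the process $\lambda$ has constant mean and covariance $\epsilon(G_t^{-1}-G_0^{-1})$. Therefore
\[
\E\|\bar u(t)\|^2\le C+\epsilon\operatorname{Tr}(\Phi^\T G_t^{-1}\Phi)=C-\epsilon\frac{d}{dt}\log\det G_t=O\Big(\frac1{t_f-t}\Big),
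\]
because the analytic function $\det G_t$ has a zero of finite order at $t_f$. Thus $\E\int_0^{t_f}\|\bar u\|\,dt<\infty$, and~\eqref{eq:z} holds up to $t_f$. Finally, $x_f-z(t)=G_t\lambda(t)$ has mean tending to zero and covariance at most $\epsilon G_t$. Hence $z(t_f)=x_f$.
\end{proof}

\section{General Case}\label{sec:general}

Given an admissible $u$ and a point $y$, let $W^y$ be the noise under which the system pinned at $y$ receives the same input as the controlled system, and so follows the same trajectory:
\[
\bar u(t|x_0,y;W^y)\,dt+\sqrt\epsilon\,dW^y=u\,dt+\sqrt\epsilon\,dW,\qquad W^y(0)=0 .
\]
By Lemma~\ref{lem:feed}, this equation has exactly one continuous solution on $[0,t_f)$, namely
\begin{equation}\label{eq:Wy}
W^y(t)=V(t)-\frac1{\sqrt\epsilon}\int_0^tk_0(\tau,z(\tau),y)\,d\tau .
\end{equation}
The same lemma and~\eqref{eq:z} give
\begin{equation}\label{eq:dictionary}
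\bar u(t|x_0,y;W^y)=\Phi(t)^\T G_t^{-1}(y-z(t)),\qquad p^*(y|x_0,t;V)=p(y|t,z(t)).
\end{equation}

Let $R(dx,dy)=\mu_0(dx)\,q(x,y)\,dy$ be the passive law of the endpoints, and put
\[
f(x,y)=\frac{\phi_f(y)}{h(0,Mx)},\qquad \pi=fR,\qquad \D=\int f\log f\,dR\in[0,\infty].
\]
The system~\eqref{eq:system} says that $\pi$ has marginals $\mu_0$ and $\mu_f$. It also shows that $\log h(0,Mx)$ is finite $\mu_0$-almost everywhere and that $\log\phi_f$ is finite $\mu_f$-almost everywhere.

\begin{theorem}\label{thm:main}
Suppose $G_t$ is invertible for $0\le t<t_f$, and let $(\phi_0,\phi_f)$ solve~\eqref{eq:system} for $q(x,y)=g_0(y-Mx)$. Problem~1 has a feasible control if and only if $\D<\infty$. In that case it has a unique optimal control $u^*$. This control is a nonanticipative function of $x_0$ and $W$, it has cost $\epsilon\D$, and
\begin{equation}\label{eq:main}
u^*(t)=\int_{\R^d}\bar u(t|x_0,y;W^y)\,p^*(y|x_0,t;V)\,dy=v(t,z(t)),
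\end{equation}
where $V$, $W^y$ and $z$ are formed from $u^*$ by~\eqref{eq:V}, \eqref{eq:Wy} and~\eqref{eq:z}. For $0<t<t_f$, the function $p^*(\cdot|x_0,t;V)$ is the conditional density of the optimal $x(t_f)$ given $\F_t$.
\end{theorem}

\begin{remark}\label{rem:markov}
If $A(\theta)=A$ is constant, then $z(t)=e^{A(t_f-t)}x(t)$, and~\eqref{eq:main} becomes the Markov formula of~\cite[Theorem~2.1]{AC}. For general $A$, the control can be computed from the history of the average whenever $\int_0^1B(\theta)\,d\theta$ has full column rank. Indeed, with $K(r)=\int_0^1e^{A(\theta)r}B(\theta)\,d\theta$,
\[
x(t)-\Big(\int_0^1e^{A(\theta)t}d\theta\Big)x(0)=\sqrt\epsilon\Big(K(0)V(t)+\int_0^tK'(t-\tau)V(\tau)\,d\tau\Big).
\]
A left inverse of $K(0)$ turns this into a Volterra equation of the second kind, which determines $V$ and hence $z$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
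The second equality in~\eqref{eq:main} is~\eqref{eq:v} combined with~\eqref{eq:dictionary}. Steps~1 and~2 show that $J\ge\epsilon\D$ and that equality forces the formula. Step~3 attains the bound on some probability space, and Step~4 transfers the result to the given one.

\smallskip
\emph{Step 1: the lower bound.} Let $u$ be feasible. By Lemma~\ref{lem:super},
\[
N(t)=L(t)\,\frac{h(t,z(t))}{h(0,z(0))}
\]
is a supermartingale with $N(0)=1$ and $N(t_f)=L(t_f)f(x_0,x(t_f))$. The variable $\log L(t_f)$ is integrable, with mean $-J(u)/\epsilon$. Write $\ell=\log f$. Then $\ell(x_0,x(t_f))$ has an integrable positive part, and
\begin{equation}\label{eq:key}
\E\,\ell(x_0,x(t_f))-\frac{J(u)}\epsilon=\E\log N(t_f)\le\E N(t_f)-1\le0 .
\end{equation}

Now $\ell(x,y)=\log\phi_f(y)-\log h(0,Mx)$. Clip each of these two terms to $[-n,n]$, and call the resulting difference $\ell_n$. It lies between $0$ and $\ell$ and tends to $\ell$. Since $\pi$ and the law of $(x_0,x(t_f))$ have the same marginals, $\int\ell_n\,d\pi=\E\,\ell_n(x_0,x(t_f))$. Moreover $\int\ell^-d\pi=\int(f\log f)^-dR\le1$. Fatou's lemma, with the lower bound $-\ell^-$ on the left and the upper bound $\ell^+$ on the right, gives $\D\le\E\,\ell(x_0,x(t_f))$. By~\eqref{eq:key}, $J(u)\ge\epsilon\D$. In particular $\D<\infty$.

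\smallskip
\emph{Step 2: the case of equality.} Let $u$ be feasible with $J(u)=\epsilon\D$. Both inequalities in~\eqref{eq:key} are then equalities, so $N(t_f)=1$. A supermartingale that starts and ends at $1$ is constant. Hence
\[
\log h(t,z(t))=\log h(0,z(0))-\log L(t).
\]
By It\^o's formula on $(0,t_f)$, the martingale part of the left side is $\epsilon^{-1/2}v(t,z(t))^\T dW$. That of the right side is $\epsilon^{-1/2}u^\T dW$. Thus $u(t)=v(t,z(t))$, which is~\eqref{eq:main}.

For a Borel set $E$, Lemma~\ref{lem:super} with $\psi=\phi_f\mathbf 1_E$ and the identity $N\equiv1$ give
\begin{equation}\label{eq:law}
\Prob\big(x(t_f)\in E\,\big|\,\F_t\big)\le\int_Ep(y|t,z(t))\,dy .
\end{equation}
The same holds for the complement of $E$, so~\eqref{eq:law} is an equality.

\smallskip
\emph{Step 3: the bound is attained.} Assume $\D<\infty$. Under an auxiliary probability $\Q$, take $x_0\sim\mu_0$ and an independent Brownian motion $V$, with the augmented filtration they generate. Set $z=Mx_0+\sqrt\epsilon\int_0^\cdot\Phi\,dV$. The martingale
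\[
D(t)=\E_\Q\big[f(x_0,z(t_f))\,\big|\,\F_t\big]=\frac{h(t,z(t))}{h(0,z(0))}
\]
is positive for $t<t_f$. Every martingale of this filtration is its initial value plus a stochastic integral against $V$~\cite[Section~III.4]{JS}. So $dD=\epsilon^{-1/2}D\,u^\T dV$ on $[0,t_f)$ for some progressively measurable $u$.

Under $d\Prob=D(t_f)\,d\Q$, the pair $(x_0,z(t_f))$ has law $\pi$. By Girsanov's theorem, $W=V-\epsilon^{-1/2}\int_0^\cdot u\,dt$ is a $\Prob$-Brownian motion on $[0,t_f)$, and
\[
\log D(t)=\frac1{\sqrt\epsilon}\int_0^tu^\T dW+\frac1{2\epsilon}\int_0^t\|u\|^2d\tau .
\]
Let $\tau_n$ be the earlier of $(1-1/n)t_f$ and the time at which $\int_0^t\|u\|^2d\tau$ reaches $n$. By optional stopping and Jensen's inequality,
\[
\frac1{2\epsilon}\E_\Prob\int_0^{\tau_n}\|u\|^2dt=\E_\Q\big[D(\tau_n)\log D(\tau_n)\big]\le\E_\Q\big[D(t_f)\log D(t_f)\big]=\D .
\]
Thus $J(u)\le\epsilon\D$, and $W$ extends continuously to $t_f$. By~\eqref{eq:z}, $z$ is the forecast of $u$, so $u$ is feasible. Step~1 gives $J(u)=\epsilon\D$.

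\smallskip
\emph{Step 4: the control is determined by the noise.} Let $\bar y(t,z)$ be the mean of $p(\cdot|t,z)$, and let $S(t,z)=\int\|y\|^2p(y|t,z)\,dy$. Fix $t,z,z'$, and put
\[
\alpha(y,y')=p(y|t,z)\,p(y'|t,z'),\qquad \beta(y,y')=\alpha(y',y),\qquad \xi=\epsilon^{-1}G_t^{-1}(z-z').
\]
Then $\alpha=\beta\,e^{\xi^\T(y-y')}$. The inequality $|e^r-1|\le\frac12|r|(e^r+1)$ gives
\begin{equation}\label{eq:lip}
\begin{aligned}
\|\bar y(t,z)-\bar y(t,z')\|&=\frac12\Big\|\iint(y-y')(\alpha-\beta)\Big\|\\
&\le\frac{\|\xi\|}4\iint\|y-y'\|^2(\alpha+\beta)\le\|\xi\|\big(S(t,z)+S(t,z')\big).
\end{aligned}
\end{equation}
For $t<t_f$, consider the Borel map
\[
\Gamma_t\zeta=\zeta-\int_0^\cdot\Phi(\tau)v(\tau,\zeta(\tau))\,d\tau
\]
on the Borel set of paths $\zeta\in C([0,t];\R^d)$ with $\int_0^tS(\tau,\zeta(\tau))\,d\tau<\infty$. Since $v=\Phi^\T G^{-1}(\bar y-z)$ and $\|\bar y\|^2\le S$, it is well defined. By~\eqref{eq:lip} and Gronwall's lemma, it is injective. A Borel injection from a Borel subset of a Polish space into a Polish space has Borel range and Borel inverse~\cite[Corollary~15.2]{Kec}. So $\Gamma_t^{-1}$ is Borel.

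Let $u$ be feasible with cost $\epsilon\D$, on any probability space. Equality in~\eqref{eq:law} gives $S(t,z(t))=\E[\|x(t_f)\|^2|\F_t]$. Since $x(t_f)-Mx_0$ is square integrable, conditioning on $\F_0$ shows that $\int_0^{t_f}S(t,z(t))\,dt<\infty$ almost surely. By Step~2 and~\eqref{eq:z},
\begin{equation}\label{eq:strong}
z|_{[0,t]}=\Gamma_t^{-1}\Big(Mx_0+\sqrt\epsilon\int_0^\cdot\Phi\,dW\Big),\qquad u(t)=v(t,z(t)).
\end{equation}
Thus every such control is the same nonanticipative function of $(x_0,W)$. This applies to the control of Step~3. The law of $(x_0,W)$ does not depend on the probability space, so~\eqref{eq:strong} defines a feasible control of cost $\epsilon\D$ on the given space as well. It is optimal by Step~1, unique by~\eqref{eq:strong}, and has the remaining properties by Step~2.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:counter}
The noises in~\eqref{eq:main} cannot all be replaced by $W$. Take $d=m=1$, $A=0$, $B=1$, $\epsilon=t_f=1$, $\mu_0=\mathcal N(0,1)$ and $\mu_f=\mathcal N(0,2)$. The passive system already meets the constraint, so $u^*=0$, and we may take $\phi_0=\rho_0$ and $\phi_f=1$. The density $p^*(\cdot|x_0,t;W)$ has mean $x_0+W(t)$. Therefore
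\[
\int_\R\bar u(t|x_0,y;W)\,p^*(y|x_0,t;W)\,dy=W(t)-\int_0^t\frac{dW(\tau)}{1-\tau}=-\int_0^t\frac{\tau}{1-\tau}\,dW(\tau),
\]
which has positive variance for $0<t<1$. With $W^y$ in the first factor, that factor becomes $(y-x_0-W(t))/(1-t)$, and the integral is $0$, as it should be.
\end{example}

\begin{example}
The scalar ensemble simulated in~\cite{AC} has $A(\theta)=-\theta$, $B=1$ and $t_f=1$, with bounded densities supported on $[0,1]$. Here
\[
\Phi(t)=\frac{1-e^{-(1-t)}}{1-t},\qquad z(t)=\int_0^1e^{-\theta(1-t)}X(t,\theta)\,d\theta .
\]
The potentials vanish almost everywhere outside $[0,1]$, so an argument that needs $\log\phi_f$ to be finite and smooth does not apply. Since $q$ is bounded away from zero on $[0,1]^2$, the system~\eqref{eq:system} shows that $f$ is $R$-essentially bounded. Hence $\D<\infty$, and Theorem~\ref{thm:main} gives the optimal control as a feedback of the single weighted average $z(t)$.
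\end{example}

\section{Conclusion and future work}\label{sec:conclusion}

When the Gramians are invertible and the problem is feasible, the control formula of Adu and Chen, read along a common trajectory, is the equality case of~\eqref{eq:key}. All the memory of the optimal control is carried by the $d$-dimensional forecast. The argument relies on two features of Problem~1: control and noise enter through the same matrix, and the average is constrained only at the two ends. Different input channels, and running costs on the average, are not covered here.

\end{document}
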